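# Efficient Approximative Learning of Regular and Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the language families with respect to which all regular languages, or all context-free languages, can be approximated efficiently from positive samples. Our only assumption is that the family is closed under inverse non-erasing morphisms. The answer depends on one number, the *degree* $e$: the largest dimension of a cube of words of which some member of the family misses exactly one vertex. If $e$ is finite, then $\Theta(m^e)$ examples are necessary and sufficient for grammars with $m$ rules, and this optimum is attained by a polynomial-time learner that depends only on $e$. If $e$ is infinite, every learner needs exponentially many examples. Reversible and substitutable languages lie on the first levels of the two resulting hierarchies. As a consequence, efficient approximability is preserved under bounded unions, and new families of context-free languages become efficiently identifiable.

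## 1 Introduction

In Gold's model of learning from text [7], a learner sees positive examples only, and not even the regular languages are identifiable. Much of grammatical inference has therefore been a search for restricted families that can be learned, preferably with polynomial time and data [9].

Among the regular languages, the standard examples are Angluin's $k$-reversible languages [1], which Fernau generalized to the function distinguishable languages [5]. Their context-free counterparts are the substitutable languages of Clark and Eyraud [4], the $k,l$-substitutable languages of Yoshinaka [18], and typed versions of these [14, 19]. Each family is given by a rule that infers a fourth word from three others.

A target need not belong to the chosen family. Kobayashi and Yokomori [13] showed that reversible learners still converge to a best approximation of every regular target. Fernau [6] extended this to all distinguishing functions and raised the question of how the bias of a learner should be chosen. These results provide sufficient conditions. They do not say which biases allow efficient learning, or how many examples a given bias costs.

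We answer both questions for all families closed under inverse non-erasing morphisms, for regular as well as context-free targets. The four words of the classical rules form a square. We show that efficient approximation is possible *if and only if* the family obeys the analogous rule for cubes of some dimension. If $e+1$ is the least such dimension, the optimal number of examples is $\Theta(m^e)$. No growth rate strictly between polynomial and exponential occurs, and neither does a fractional exponent. Our hypotheses are recognizers with a polynomial-time membership test. For regular targets, we can also produce finite automata.

The closest earlier technique comes from test sets for morphism equivalence. Karhumäki, Plandowski and Rytter [12] derived polynomial test sets for context-free languages from a property of four-dimensional cubes, and Mayer and Hamza [15] obtained the optimal cubic bound. We borrow the linearized rules of [12] and the replacement of subpaths by least paths from [15]. Those arguments reduce to linear grammars, and they are given the grammar. We have to treat branching derivations, and our learner must recognize the whole target in polynomial time without ever finding a grammar. Theorem 10 accomplishes this. Cube conditions also govern the learnability of relations over a finite domain [11], although we use no result of that theory.

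Sections 2 and 3 contain the definitions. Section 4 describes the learner, and Section 5 constructs its characteristic samples. Section 6 proves the characterization, Theorem 12. Section 7 exhibits new learnable families, and Section 8 lists open problems.

## 2 General definitions

The empty word is $\lambda$. Languages are sets of nonempty words over finite alphabets, and the alphabet is not fixed. For a finite language $S$, the total length of its words is $\|S\|$. A family $\mathcal L$ is *invariant* if $h^{-1}(L)\in\mathcal L$ for every $L\in\mathcal L$ and every non-erasing morphism $h$. We assume that every family contains a nonempty language.

A *grammar* has rules of the forms $X\to a$, $X\to aY$ and $X\to YZ$, and no useless nonterminals. It is *right-linear* if the third form is absent. Its *size* $m$ is the number of rules. For each nonterminal $X$ we fix a shortest word $w_X$ derivable from $X$. The *thickness* is $\tau=\max_X|w_X|$. As usual for context-free targets [18], the lengths of examples may depend polynomially on $m$ and $\tau$.

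**Definition 1** A language $H$ *approximates* $K$ with respect to $\mathcal L$ if $K\subseteq H$, and $H\subseteq L$ for every $L\in\mathcal L$ with $K\subseteq L$.

A *learner* maps each finite sample $S$ to a description of a language $H(S)$. It is *efficient* if the description is computable in time polynomial in $\|S\|$, and $w\in H(S)$ is decidable in time polynomial in $\|S\|+|w|$. A finite set $C\subseteq K$ is a *characteristic sample* of $K$ if $H(S)$ approximates $K$ for all finite $S$ with $C\subseteq S\subseteq K$.

For $K\in\mathcal L$, approximation means exact identification. In contrast to [13], we do not demand $H\in\mathcal L$, because a general family has no least member above $K$. Our lower bounds hold all the more under that stricter demand.

We recall the families that serve as examples. Let $f$ be a distinguishing function, that is, a map on words with finite range such that $f(u)=f(u')$ implies $f(uv)=f(u'v)$. By [5], a regular language $L$ is $f$-distinguishable iff

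$$f(u)=f(u')\ \text{ and }\ uv',\,u'v',\,u'v\in L\quad\text{imply}\quad uv\in L. \tag{1}$$

If $f(u)$ is the suffix of length $k$ of $u$ (or $u$ itself when shorter), we get the $k$-reversible languages. If $f(u)=\mathrm{Ter}(u)$ is the set of letters of $u$, we get the family Ter-DL. In both cases, $f(u)=f(u')$ implies $f(h(u))=f(h(u'))$ for non-erasing $h$, so these families are invariant.

A language $L$ is *$k,l$-substitutable* if, for $|p|=k$, $|q|=l$ and $pyq,\,py'q\ne\lambda$,

$$u'py'qv',\ u'pyqv',\ upy'qv\in L\quad\text{imply}\quad upyqv\in L. \tag{2}$$

These families are invariant as well. *Substitutable* means $0,0$-substitutable.

## 3 Cubes and degrees

**Definition 2** A *shape* of dimension $d$ is a word $\sigma=i_1\dots i_n$ over $\{1,\dots,d\}$ in which every index occurs and adjacent indices differ. It is *flat* if every index occurs once. It is *nested* if it has no scattered subword $ijij$ with $i\ne j$.

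A *cube* of shape $\sigma$ is given by nonempty words $x_j^0,x_j^1$ for $1\le j\le n$. Its *vertices* are

$$x(\varepsilon)=x_1^{\varepsilon_{i_1}}x_2^{\varepsilon_{i_2}}\cdots x_n^{\varepsilon_{i_n}},\qquad \varepsilon\in\{0,1\}^d .$$

The vertex $x(0)$ is the *apex*. The cube is *punctured* for $L$ if $x(0)\notin L$ and $x(\varepsilon)\in L$ for all $\varepsilon\neq0$.

A nested shape that begins with $i$ can be written as

$$\sigma=i\sigma_1\,i\sigma_2\cdots i\sigma_k, \tag{3}$$

where the $\sigma_j$ avoid $i$, are nested and use pairwise disjoint sets of indices. Only $\sigma_k$ can be empty. By induction, $n\le 2d-1$.

Given disjoint nonempty sets $B_1,\dots,B_k$ of indices, we can *restrict* a cube. We set all other coordinates to $0$ and identify the coordinates within each $B_j$. Factors that have become constant are attached to both alternatives of a neighbouring factor, and neighbouring factors with the same index are merged. The result is a cube of dimension $k$, which is punctured if the original one is. If the $B_j$ are singletons, flatness and nestedness are preserved.

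**Definition 3** The *flat degree* (*nested degree*) of a language is the supremum of the dimensions of its punctured flat (nested) cubes. The degree of a family is the supremum of the degrees of its members.

The degree of a family is at least $1$. By restriction, punctured cubes exist in every finite dimension up to the degree.

**Example 4**

(a) *The $k$-reversible languages have flat degree $k+1$.* In a cube of shape $1\,2\cdots(k+2)$, set coordinates $2,\dots,k+1$ to $0$. The two prefixes preceding the last factor then end in the same $k$ letters, so (1) excludes a puncture. On the other hand, $\{a,b\}^{k+1}\setminus\{a^{k+1}\}$ is $k$-reversible and has a punctured flat cube of dimension $k+1$.

(b) *The substitutable languages have nested degree $1$.* Up to renaming, the nested shapes of dimension $2$ are $12$ and $121$, and (2) applies to both.

(c) *Ter-DL has infinite flat degree.* It contains $\{a,b\}^*b\{a,b\}^*$. Take $x_j^0=a$ and $x_j^1=b$.

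(d) *The $0$-reversible languages have infinite nested degree.* Read $a,b$ as brackets. Let $L$ consist of the well-bracketed words of depth at most $d$, each followed by $c$. This language is $0$-reversible. Start with a centre $ba$ (choice $0$) or $ab$ (choice $1$). Apply $d-1$ times either $y\mapsto ab\,y\,ab$ (choice $0$) or $y\mapsto ayb$ (choice $1$), and append $c$. The result lies in $L$ iff some choice is $1$.

**Remark 1** For either notion of degree, the family of *all* languages of degree at most $e$ is invariant and closed under intersection. These families form a strict hierarchy. Indeed, $\{a,b\}^e\setminus\{a^e\}$ has degree exactly $e$, since its words are too short to be vertices of a larger cube.

From now on we treat two cases in parallel. In the *regular case*, grammars are right-linear, and cubes and degrees are flat. In the *context-free case*, grammars are arbitrary, and cubes and degrees are nested. We fix an integer $e\geq1$. Constants hidden in asymptotic notation depend only on $e$.

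## 4 The inference algorithm

One would like to close the sample under completion of cubes. However, the derivation of a given word may pass through other words without any evident bound. We therefore confine the derivation to a small set that depends on the word being tested.

Put $N=2e^2+5e$. For a sample $S$ and a word $w$, let $U(S,w)$ be the set of nonempty products of at most $2N+1$ factors of words in $S\cup\{w\}$. The hypothesis $H_e(S)$ is the language of the following recognizer, which has $S$ built in and receives $w$ as input.

1. Set $D:=S$.
2. While some cube of dimension $e+1$ has $x(0)\in U(S,w)\setminus D$ and $x(\varepsilon)\in D$ for all $\varepsilon\ne0$, add $x(0)$ to $D$.
3. Accept iff $w\in D$.

The final set $D=D(S,w)$ does not depend on the order of the additions.

**Lemma 5** *The learner $H_e$ is efficient. If $L$ has degree at most $e$ and $S\subseteq L$, then $S\subseteq H_e(S)\subseteq L$.*

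*Proof.* Let $s=\|S\|+|w|$. The set $U(S,w)$ has at most $(s+1)^{4N+2}$ words, each of length $O(s)$. A cube used in step 2 is determined by its shape, by the words $x(0,\dots,0)$ and $x(1,\dots,1)$ from $U(S,w)$, and by their factorizations into at most $2e+1$ parts. Hence all such cubes can be listed in polynomial time. There are at most $|U(S,w)|$ additions.

Since $L$ has no punctured cube of dimension $e+1$, step 2 preserves $D\subseteq L$. □

## 5 Characteristic samples

Fix a grammar $G$ of size $m$ and thickness $\tau$. For each *branching* rule $X\to YZ$, add the rules $X\to w_YZ$ and $X\to Yw_Z$. This leaves the language unchanged and gives at most $3m$ rules. Order them linearly. Give weight $1$ to each non-branching rule. Give the branching rules real weights greater than $1$ which, together with $1$, are linearly independent over $\mathbb Q$. The weights are used only in the analysis.

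A *piece* is a nonempty partial derivation tree. Its nodes are labelled by rules. Each nonterminal on the right side of such a rule is either expanded by a child or left open as a *hole*. The frontier of a piece has the form

$$y_0Y_1y_1\cdots Y_hy_h,$$

with holes $Y_j$ and terminal words $y_j$, called *gaps*. The *type* of the piece consists of its root nonterminal, the sequence $Y_1,\dots,Y_h$, and the set of those $j$ with $y_j=\lambda$. A *complete tree* is a piece without holes that is rooted at the start symbol. A nonempty connected set of nodes of a piece forms a *subpiece*. The weight of a piece is the sum of the weights of its nodes.

For pieces of the same type, write $P'\prec P$ if one of the following holds:

- $P'$ has smaller weight than $P$;
- the weights agree, the underlying ordered trees agree (including the positions of the holes), and the preorder list of rules of $P'$ is lexicographically smaller.

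This is a strict partial order. It is well-founded, because only finitely many pieces have weight below any given bound. *Minimal* always refers to $\prec$.

Suppose that a subpiece $P$ of $Q$ is replaced by some $P'\prec P$. The result $Q'$ has the same type as $Q$, and $Q'\prec Q$. In the case of equal weights, this holds because the nodes of $P$ keep their relative order in the preorder of $Q$. In particular, **subpieces of minimal pieces are minimal**.

**Lemma 6** *Each type with at most $e$ holes has $O(1)$ minimal pieces, and each of them has $O(m)$ nodes.*

*Proof.* Call a piece without branching nodes a *chain*. Two distinct chains of the same type are comparable, by weight if their lengths differ and lexicographically otherwise. So a type has at most one minimal chain.

In a minimal chain, select for each nonempty gap one node contributing to it. At most three stretches of nodes remain. Within a stretch, no two rules have the same left side, since deleting the loop between them would preserve the type and reduce the weight. Hence a minimal chain has at most $3m+2$ nodes.

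Now consider a branching node $X\to YZ$ of a minimal piece. Suppose that $Y$ is expanded by a subtree without holes. The node and this subtree form a subpiece with the type of the single node $X\to w_YZ$, but with greater weight. This is impossible, and the same argument applies to $Z$. Thus every branching node has a hole on each side. A minimal piece with at most $e$ holes therefore consists of fewer than $e$ branching nodes and fewer than $2e$ minimal chains. This bounds its size.

All minimal pieces of one type have the same weight. By linear independence, they use the same multiset of branching rules. There are $O(1)$ ways to arrange these rules, to say which connecting chains are present, and to say which gaps of those chains are empty. These data determine the types of the chains, and hence the piece. □

**Definition 7** A *test tree* is a complete tree that does not contain $e+1$ pairwise disjoint non-minimal subpieces. Let $C_e(G)$ be the set of yields of test trees.

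**Lemma 8** *The set $C_e(G)\subseteq L(G)$ has $O(m^e)$ words. Their length is $O(m\tau)$, and $O(m)$ if $G$ is right-linear.*

*Proof.* Take a test tree. As long as the remaining tree is nonempty and non-minimal, choose a lowest node $v$ that forms a non-minimal piece together with its remaining descendants. Call $v$ *special* and remove that piece. There are at most $e$ removals.

Each removed piece consists of its special node and at most two minimal pieces. The final remainder is empty or minimal. All holes of these minimal pieces are filled by special nodes, so each has at most $e$ holes.

There are $O(m^e)$ choices for the rules at the special nodes. There are $O(1)$ choices for the arrangement of all parts and for the empty gaps of the minimal pieces. These choices determine the types of the minimal pieces. By Lemma 6, there are $O(m^e)$ test trees, each with $O(m)$ nodes. A node contributes at most $\tau$ letters, and exactly one letter in the right-linear case. □

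A *splitting* of a complete tree is a partition into $e+1$ subpieces, obtained by cutting $e$ edges. The next lemma ensures that all replacement pieces we shall need are visible in the sample.

**Lemma 9** *Let $P$ be a part of a splitting of a complete tree. Every minimal piece $P'$ of the type of $P$ is a subpiece of a test tree.*

*Proof.* Fill each hole of $P'$ with a minimal piece without holes. If $P$ does not contain the root of its tree, the nodes outside the full subtree at the root of $P$ form a piece with one hole. In that case, put a minimal piece of this type on top of $P'$.

We obtain a complete tree made of minimal pieces. They are joined by at most $e$ edges, since $P$ is incident with at most $e$ cut edges. Every non-minimal subpiece must contain one of the joining edges. Hence at most $e$ such subpieces can be pairwise disjoint. □

**Theorem 10** *If $C_e(G)\subseteq S$, then $L(G)\subseteq H_e(S)$.*

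*Proof.* Fix $w\in L(G)$ and a complete tree $t_w$ with yield $w$. Call a piece *known* if it occurs as a subpiece of $t_w$ or of a test tree. Subpieces of known pieces are known. Every gap of a known piece is a factor of a word in $S\cup\{w\}$.

For a complete tree $t$, let $c(t)$ be the least number of edges whose removal leaves only known pieces, or $\infty$ if this is impossible. Removing $c$ edges leaves $c+1$ pieces with $2c+1$ gaps in total. Hence the yield of $t$ lies in $U(S,w)$ whenever $c(t)\le N$. As $c(t_w)=0$, it suffices to prove the following claim.

> If $c(t)\le N$, then the yield of $t$ lies in $D(S,w)$.

We use induction along $\prec$. If $t$ is a test tree, its yield lies in $S$. So assume that it is not. *Mark* $c(t)$ edges whose removal leaves only known pieces.

Consider any splitting of $t$. Let $t'$ arise by replacing some of its parts with minimal pieces of the same types, and let $b$ be the number of marked edges inside the replaced parts. In $t'$, remove the $e$ edges of the splitting and the marked edges inside the other parts. All resulting pieces are known: the new ones by Lemma 9, and the others as subpieces of known pieces. Therefore

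$$c(t')\le c(t)+e-b. \tag{4}$$

We now choose a splitting $P_1,\dots,P_{e+1}$ whose parts are all non-minimal, and for which every such $t'$ satisfies $c(t')\le N$.

*Case 1: $c(t)\le N-e$.* Since $t$ is not a test tree, it has $e+1$ disjoint non-minimal subpieces. Enlarge them by adjacent nodes until they cover $t$. They remain non-minimal, and (4) gives $c(t')\le N$.

*Case 2: $c(t)\ge N-e+1=e(2e+3)+e+1$.* Repeat the following step $e$ times. Choose a lowest node whose remaining subtree contains at least $e+1$ marked edges, and cut off this subtree.

The chosen node has at most two children, so its subtree contains at most $2e+2$ marked edges. Counting the cut edge, a step uses up at most $2e+3$ marked edges. Before each step, more than $2e+2$ marked edges remain. Hence the node exists and is not the root. After the last step, at least $e+1$ marked edges remain.

Each part of this splitting thus contains at least $e+1$ marked edges. By (4), replacing at least one part gives $c(t')<c(t)\le N$. Moreover, no part is minimal, since replacing it by itself would give $c(t)<c(t)$.

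In both cases, choose minimal pieces $P_i'\prec P_i$. For $\varepsilon\in\{0,1\}^{e+1}$, let $t_\varepsilon$ be the tree in which $P_i$ is replaced by $P_i'$ whenever $\varepsilon_i=1$. For $\varepsilon\ne0$ we have $t_\varepsilon\prec t$ and $c(t_\varepsilon)\le N$. By induction, the yields of all these trees lie in $D(S,w)$.

If some $P_i$ has only empty gaps, then so does $P_i'$. Replacing just this part leaves the yield unchanged, and we are done.

Otherwise, list the nonempty gaps of the parts from left to right. Give each gap of $P_i$ the index $i$, and pair it with the corresponding gap of $P'_i$, which is also nonempty. This defines a cube of dimension $e+1$ whose vertex $x(\varepsilon)$ is the yield of $t_\varepsilon$.

If $G$ is right-linear, every part has exactly one nonempty gap, so the cube is flat. In general, any two parts can be named $P_i,P_j$ so that $P_i$ is disjoint from the full subtree at the root of $P_j$. The yield of that subtree is an interval containing all nonempty gaps of $P_j$ and none of $P_i$. So $jij$ is not a scattered subword of the shape, and the cube is nested.

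The apex is the yield of $t$ and lies in $U(S,w)$. By step 2 of the recognizer, it lies in $D(S,w)$. □

## 6 Approximation

We first show that punctured cubes force large samples, regardless of running time.

**Lemma 11** *Let $\mathcal L$ be invariant of degree at least $d$, and let $q\ge2$. There is a language $K$ with $q^d$ words and a grammar of size at most $4qd$ with the following property. If a learner has characteristic samples for $K$ and for all $K\setminus\{w\}$, $w\in K$, then its only characteristic sample of $K$ is $K$ itself.*

*Proof.* Take a cube of dimension $d$ and shape $\sigma=i_1\dots i_n$ that is punctured for some $L\in\mathcal L$. Introduce distinct letters $a_{j,p}$ for $1\le j\le n$ and $1\le p\le q$. Let $K$ consist of the words

$$w_g=a_{1,g(i_1)}\cdots a_{n,g(i_n)},\qquad g:\{1,\dots,d\}\to\{1,\dots,q\}.$$

Following (3), introduce a nonterminal for $\sigma$ with one rule for each value of $g(i)$. This rule writes the $k$ letters with index $i$, interleaved with nonterminals for the nonempty $\sigma_j$, which are treated recursively. It can be broken into at most $2k$ rules of the permitted forms. The total size is at most $2qn\le4qd$. For flat $\sigma$, the grammar is right-linear.

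Fix $g$. Define $h(a_{j,p})=x_j^0$ if $p=g(i_j)$, and $h(a_{j,p})=x_j^1$ otherwise. Then $h(w_{g'})=x(\varepsilon)$, where $\varepsilon_i=1$ iff $g'(i)\ne g(i)$. Hence $h^{-1}(L)\in\mathcal L$ contains $S=K\setminus\{w_g\}$, but not $w_g$.

The finite language $S$ contains its own characteristic sample. So $H(S)$ approximates $S$, which gives $H(S)\subseteq h^{-1}(L)$. If a characteristic sample of $K$ omitted $w_g$, we would also have $K\subseteq H(S)$, a contradiction. □

**Theorem 12** *Let $\mathcal L$ be an invariant family. Consider the regular or the context-free case, and let $e$ be the corresponding degree of $\mathcal L$.*

1. *If $e$ is finite, the efficient learner $H_e$ has, for every grammar of size $m$, a characteristic sample of $O(m^e)$ words. Their length is $O(m)$ in the regular case and $O(m\tau)$ in the context-free case.*
2. *If $e$ is finite and $m\geq 8e$, every learner that has characteristic samples for all finite languages needs at least $\lfloor m/(4e)\rfloor^e$ words for some grammar of size at most $m$.*
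3. *If $e$ is infinite and $m\geq 8$, every such learner needs at least $2^{\lfloor m/8\rfloor}$ words for some grammar of size at most $m$.*

*In particular, all regular (context-free) languages can be approximated with respect to $\mathcal L$ with polynomial time and data iff $\mathcal L$ has finite flat (nested) degree.*

*Proof.* Part 1 follows from Lemma 5, Lemma 8 and Theorem 10, and does not need invariance. For part 2, apply Lemma 11 with $d=e$ and $q=\lfloor m/(4e)\rfloor$. For part 3, apply it with $q=2$ and $d=\lfloor m/8\rfloor$. These grammars have thickness less than $m$. □

**Remark 2** Convergence in Gold's sense follows in the usual way. Keep the current hypothesis until it rejects an example, and then pass to $H_e(S)$, where $S$ is the set of all examples seen. Once $C_e(G)\subseteq S$, at most one further change occurs. The final hypothesis accepts the whole text, so it approximates the target by Lemma 5.

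For families closed under intersection, the same number governs exact identification.

**Corollary 13** *Let $\mathcal L$ be invariant and closed under intersection. Suppose that it contains all finite $0$-reversible languages in the regular case, or all finite substitutable languages in the context-free case. Then the bounds of Theorem 12 also hold for learners that only have to identify the regular, respectively context-free, members of $\mathcal L$.*

*Proof.* For flat $\sigma$, the language $K$ of Lemma 11 is $0$-reversible. For nested $\sigma$, it is substitutable: two nonempty factors with a common context occupy the same positions and agree on all indices that also occur outside, so they have the same contexts. Thus $K$ and $K\setminus\{w_g\}=K\cap h^{-1}(L)$ belong to $\mathcal L$, and Lemma 11 applies. □

This covers every level of the two hierarchies in Remark 1.

For regular targets, we can obtain finite automata as hypotheses at the price of a larger polynomial. We use Angluin's deterministic algorithm $L^*$ [2], which learns from membership and equivalence queries. Suppose that the minimal complete deterministic automaton of the target $K\subseteq T^+$ has $n$ states. Then $L^*$ makes at most $n$ conjectures, each with at most $n$ states. Its running time is polynomial in $n$, $|T|$ and the length of the longest counterexample. The idea of turning a run of a query learner into a sample is from [8].

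**Theorem 14** *Let $\mathcal L$ have finite flat degree. There is a polynomial-time learner that, given $T$ and a sample, outputs a deterministic finite automaton. Every regular $K\subseteq T^+$ has a characteristic sample $C$ of total length polynomial in $n$ and $|T|$, and the output is the same for all finite $S$ with $C\subseteq S\subseteq K$.*

*Proof.* Let $e$ be the degree. For an automaton $A$, form the usual right-linear grammar $G_A$ for its nonempty words. Its minimal pieces are the length-lexicographically least nonempty paths with prescribed ends, which are computable in polynomial time. Let $C_A$ consist of the yields of all complete paths made of at most $e$ single rules, with an optional minimal piece before, between and after them. Add $\lambda$ if $A$ accepts it. The set $C_A$ is computable in polynomial time, and $C_e(G_A)\subseteq C_A\subseteq L(A)$ by the proof of Lemma 8.

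For a regular language $K$, run $L^*$ and answer its membership queries according to $K$. Treat a conjecture $A$ as follows, where "least" refers to the length-lexicographic order.

1. If $K\not\subseteq L(A)$, return the least word of $K\setminus L(A)$. Its length is below $n^2$.
2. Otherwise, if $C_A\not\subseteq K$, return the least word of $C_A\setminus K$.
3. Otherwise, stop and output $A$.

All counterexamples are correct and of polynomial length. So the run has polynomial length and ends with $C_A\subseteq K\subseteq L(A)$. If $K\subseteq L\in\mathcal L$, then $L(A)\subseteq H_e(C_A)\subseteq L$ by Theorem 10 and Lemma 5. Thus $L(A)$ approximates $K$.

On input $S$, the learner performs this run for the finite language $S$. This takes polynomial time, because $S$ has a complete automaton with at most $\|S\|+2$ states.

Let $C$ consist of those words of $K$ that are queried, tested or returned during the run for $K$. If $C\subseteq S\subseteq K$, the runs for $S$ and $K$ receive the same answers step by step, and so have the same output. □

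**Remark 3** A fixed distinguishing function $f:T^*\to F$ need not define an invariant family, but it fits in after recoding. Let $\hat w$ arise from $w$ by replacing each letter $a$, preceded by the prefix $u$, with $(f(u),a)$. By (1), the recoding of an $f$-distinguishable language has flat degree at most $1$. Recoding multiplies the size of a right-linear grammar by at most $|F|$. Hence the hypothesis $\{w\mid\hat w\in H_1(\hat S)\}$ approximates every regular language with respect to the $f$-distinguishable languages from $O(m|F|)$ examples.

## 7 Further families of finite degree

Call the shape $1\,2\cdots k\cdots2\,1$ *concentric*.

**Lemma 15** *Let $k\ge2$. A language with no punctured flat or concentric cube of dimension $k$ has nested degree at most $(k-1)^2$.*

*Proof.* In a nested shape, associate with each index the interval from its first to its last occurrence. Two such intervals are disjoint, or one lies between consecutive occurrences of the other index. By Dilworth's theorem, among more than $(k-1)^2$ intervals there are $k$ pairwise disjoint ones, or $k$ that form a chain under inclusion. Restriction to these indices gives a flat or a concentric cube. □

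For example, the $k,l$-substitutable languages have finite nested degree. In dimension $k+l+2$, restrict a cube of shape $1\,2\cdots(k+l+2)$ to the indices $1$ and $k+2$, and a concentric cube to its outermost and innermost index. In both cases, (2) excludes a puncture.

Identifiability from text is not preserved in general when one passes to unions of two languages. Wright [17] introduced finite elasticity as a condition under which it is. For efficient approximation with respect to invariant families, no extra condition is needed.

**Theorem 16** *If $\mathcal L_1$ and $\mathcal L_2$ have finite flat (nested) degree, then so does $\{L_1\cup L_2\mid L_1\in\mathcal L_1,\ L_2\in\mathcal L_2\}$.*

*Proof.* We use the finite unions theorem, which follows from [10] by compactness. For every $k$ there is a $d$ with the following property. For each $2$-colouring of the nonempty subsets of $\{1,\dots,d\}$, there are nonempty sets $B_1,\dots,B_k$ with $\max B_j<\min B_{j+1}$ whose nonempty unions all have the same colour.

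Choose $k$ greater than both degrees. Suppose that a cube of shape $1\,2\cdots d$, or a concentric cube of dimension $d$, is punctured for $L_1\cup L_2$. Colour the support of each $\varepsilon\ne0$ by an $i$ with $x(\varepsilon)\in L_i$. Restriction to $B_1,\dots,B_k$ gives a flat, respectively concentric, cube of dimension $k$ that is punctured for $L_1$ or for $L_2$. This is impossible. The flat assertion follows, and Lemma 15 gives the nested one. □

A second source of examples is linear algebra. These languages are related to the planar languages of [3]. There the feature map is given to the learner, whereas here the representation and even the field are unknown.

**Proposition 17** *Let $\mathbb F$ be a field, $r\geq2$, $\rho:T^*\to GL_r(\mathbb F)$ a morphism, and $\varphi$ a linear form on the $r\times r$ matrices. Then $\{w\in T^+\mid\varphi(\rho(w))=0\}$ has nested degree at most $(r^2-1)^2$.*

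*Proof.* Take a punctured flat or concentric cube of dimension $d\geq2$. With $I$ the identity matrix, we can write

$$\rho(x(\varepsilon))=g_1^{\varepsilon_1}\circ\cdots\circ g_d^{\varepsilon_d}(I),$$

where each $g_i^0$ and $g_i^1$ is an invertible linear map of the form $Y\mapsto\rho(u)Y\rho(v)$. Put $W_{d+1}=\mathbb F I$ and $W_i=g_i^0W_{i+1}+g_i^1W_{i+1}$.

The form $\varphi\circ g_1^0\circ\cdots\circ g_{i-1}^0$ vanishes on $g_i^1W_{i+1}$. It does not vanish on $W_i$, because the apex is outside the language. Hence $\dim W_i>\dim W_{i+1}$ for all $i$, and $d<r^2$. Now apply Lemma 15. □

**Example 18** The inherently ambiguous language

$$\{a^ib^jc^k\ne\lambda\mid i=j\text{ or }j=k\}$$

has finite nested degree. Differences of letter counts, and the numbers of scattered occurrences of $ba$, $ca$ and $cb$, are entries of unitriangular matrix representations. So the claim follows from Proposition 17, Theorem 16 and closure under intersection.

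The palindromes over any alphabet satisfy Proposition 17 with $r=2$. Map the $j$th letter to $\begin{pmatrix}j&1\\1&0\end{pmatrix}$. These continued fraction matrices generate a free monoid in which transposition corresponds to reversal. Hence $w$ is a palindrome iff $\rho(w)$ is symmetric.

A single learner $H_e$ therefore identifies both languages efficiently. For at least two letters, neither language is substitutable under any finite semigroup typing in the sense of [14]. Indeed, some $a^n$ and $a^{n+p}$ with $n,p\geq1$ have the same type. They share a context, but are separated by $(\lambda,b^nc^{n+1})$ in the first language and by $(a^nb,\lambda)$ in the second.

## 8 Discussion

For invariant families, the choice of an efficient bias reduces to the choice of one integer. Whenever some learner approximates all targets from polynomially many examples, one of the learners $H_e$ does so in polynomial time, and with the optimal number of examples up to a constant factor. Three questions remain open.

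**Problem 1:** In the context-free case, our hypotheses are polynomial-time recognizers. Can context-free grammars be produced within polynomial bounds, as automata are in Theorem 14?

**Problem 2:** Our lower bounds use alphabets of size $O(m)$. Growing alphabets cannot be avoided in general: Ter-DL has infinite degree, yet Remark 3 gives linearly many examples over each fixed alphabet. What replaces the degree when the alphabet is fixed?

**Problem 3:** The running time of the recognizer has an exponent of order $e^2$, while the sample size has exponent $e$. Can the time exponent be made linear in $e$?

## References

[1] D. Angluin. Inference of reversible languages. *Journal of the ACM*, 29(3):741–765, 1982.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[3] A. Clark, C. Costa Florêncio and C. Watkins. Languages as hyperplanes: grammatical inference with string kernels. *Machine Learning*, 82(3):351–373, 2011.

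[4] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745, 2007.

[5] H. Fernau. Identification of function distinguishable languages. In *Proc. ALT 2000*, volume 1968 of *LNCS/LNAI*, pages 116–130. Springer, 2000.

[6] H. Fernau. Approximative learning of regular languages. Technical Report WSI-2001-2, Universität Tübingen, 2001.

[7] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[8] S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52:255–267, 1996.

[9] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[10] N. Hindman. Finite sums from sequences within cells of a partition of $N$. *Journal of Combinatorial Theory, Series A*, 17:1–11, 1974.

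[11] P. Idziak, P. Marković, R. McKenzie, M. Valeriote and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing*, 39:3023–3037, 2010.

[12] J. Karhumäki, W. Plandowski and W. Rytter. Polynomial size test sets for context-free languages. *Journal of Computer and System Sciences*, 50:11–19, 1995.

[13] S. Kobayashi and T. Yokomori. Learning approximately regular languages with reversible languages. *Theoretical Computer Science*, 174:251–257, 1997.

[14] T. Kuriyama. Distributional learning of context-free languages under fixed finite-semigroup typing. arXiv:1409.6247, revised version.

[15] M. Mayer and J. Hamza. Optimal test sets for context-free languages. arXiv:1611.06703, 2016.

[16] V. Radhakrishnan and G. Nagaraja. Inference of regular grammars via skeletons. *IEEE Transactions on Systems, Man and Cybernetics*, 17(6):982–992, 1987. (Origin of the terminal distinguishable languages.)

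[17] K. Wright. Identification of unions of languages drawn from an identifiable class. In *Proc. COLT'89*, pages 328–333. Morgan Kaufmann, 1989.

[18] R. Yoshinaka. Identification in the limit of $k,l$-substitutable context-free languages. In *Proc. ICGI 2008*, volume 5278 of *LNCS/LNAI*, pages 266–279. Springer, 2008.

[19] R. Yoshinaka. General perspective on distributionally learnable classes. In *Proc. 14th Meeting on the Mathematics of Language*, 2015.
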